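\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dynamic Max-Consensus in a Moving Frame:\\ A Short Proof of the Tracking Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking theorem of Deplano, Franceschelli and Giua for approximate dynamic max-consensus in open multi-agent systems. The theorem concerns a time window in which the network is fixed and connected, and assumes that the decay parameter $\alpha$ of the protocol exceeds a bound on the one-step variation of the inputs. Adding $\alpha k$ to all signals at time $k$ turns the protocol into ordinary max-consensus with increasing inputs. One two-sided inequality follows, from which the transient time, the convergence time and the error bound are read off together, with the original constants. After the transient, the error is shown to decrease strictly as long as it exceeds its bound. This proviso is missing from the original statement, and an example shows that it cannot be dropped.
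\end{abstract}

\section{Introduction}

In a consensus problem, agents that communicate only with their neighbors must agree on a common value. The problem is called dynamic when this value is a function of signals that keep changing while the agents compute. If the function is the maximum, the obstacle is outdated information: a large value must be forgotten once its signal has dropped or its owner has left the network.

The Approximate Dynamic Max-Consensus (ADMC) protocol of Deplano, Franceschelli and Giua \cite{DFG20} forgets by subtracting a constant $\alpha$ from every stored value at each step. Their main result \cite[Theorem~1]{DFG20} bounds the tracking error and the time needed to reach the bound. That result is the subject of this paper.

\textbf{Literature review.} In ordinary max-consensus each agent keeps the largest value it has seen. On a fixed connected graph the maximum then reaches everyone within a number of steps equal to the diameter; see \cite{Nejad09} for a max-plus treatment. Max-consensus with arrivals and departures is studied in \cite{Abdelrahim17}, and a general framework for open systems is developed in \cite{FF21}. The ADMC protocol is introduced in \cite{DFG20}, whose journal version is \cite{DFG23}. Later works track the maximum with different protocols \cite{Furchi24,DBFJ25}, and ultimate bounds for the related adaptive Bellman--Ford iteration are obtained in \cite{Mo19}.

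The proof in \cite{DFG20} has three parts. It bounds the smallest state by an induction over growing sets of neighbors. It solves a recursion for the largest state and finds the time at which that state meets the largest input. Finally, it estimates the difference of two consecutive errors by a separate computation with absolute values. Our comparison and all statement numbers refer to \cite{DFG20}. We have not consulted the proof printed in \cite{DFG23}, and we know of no other.

\textbf{Main contribution.} We observe that the forgetting disappears in a frame that moves at speed $\alpha$. There the agents merely copy maxima, and the hypothesis that $\alpha$ exceeds the variation of the inputs makes the inputs increasing. On a fixed connected graph it then suffices to note that no state exceeds the largest value fed in so far, and that every value reaches every agent within a diameter. Of the three parts above, only this classical propagation argument remains. There is no recursion to solve, and the decrease of the error needs no estimate of its own: after the transient and outside its bound, the error \emph{equals} a constant minus the increasing target. The same argument sharpens the bound on the convergence time.

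The tools are not new. Removing a linear drift is the usual normalization of max-plus algebra \cite{BCOQ92}, and the spreading of maxima of increasing signals underlies Lamport's synchronization of physical clocks \cite{Lamport78}. Our contribution is the reduction of the ADMC protocol to that situation. The proof relies on no cited result. The exact protocols and the size estimator of \cite{DFG20} are not discussed.

\section{Open Dynamical Systems}

We use the model of \cite{DFG20}. At time $k\in\mathbb{N}$, an \emph{open multi-agent system} (OMAS) is described by a finite nonempty undirected graph $\mathcal{G}_k=(V_k,E_k)$, whose nodes are the active agents. Agent $i\in V_k$ has a set of neighbors $\mathcal{N}^i_k$, a state $x^i_k\in\mathbb{R}$ and an input $u^i_k\in\mathbb{R}$. The \emph{diameter} of a connected graph is the largest distance between two of its nodes.

In the step from $k$ to $k+1$, the \emph{remaining} agents $R_k=V_k\cap V_{k+1}$ update their states, the \emph{arriving} agents $A_k=V_{k+1}\setminus V_k$ initialize theirs, and the others are discarded. Agents present at start-up are initialized as arriving ones. All time intervals below consist of integers, and we write
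\[
\bar{x}_k=\max_{i\in V_k}x^i_k,\qquad \bar{u}_k=\max_{i\in V_k}u^i_k .
\]

\section{Problem statement}

Every agent has to follow $\bar{u}_k$, and performance is measured by the \emph{tracking error}
\[
e_k=\max_{i\in V_k}|x^i_k-\bar{u}_k| .
\]
We call $k_0$ a \emph{change time} if $\mathcal{G}_{k_0}\neq\mathcal{G}_{k_0-1}$. Two assumptions limit how fast the network and the inputs may vary.

\begin{assumption}\label{ass:net}
For some $\Upsilon\in\mathbb{N}$ and every change time $k_0$, the graph $\mathcal{G}_k$ is constant on $[k_0,k_0+\Upsilon]$.\hfill$\blacksquare$
\end{assumption}

\begin{assumption}\label{ass:input}
For some $\Pi\geq0$, we have $|u^i_{k+1}-u^i_k|\leq\Pi$ for all $k\in\mathbb{N}$ and $i\in R_k$.\hfill$\blacksquare$
\end{assumption}

\begin{problem}\label{prb}
Find local rules that admit, after a change time $k_0$, a \emph{transient time} $T^t_{k_0}$, a \emph{convergence time} $T^c_{k_0}$ and an \emph{error bound} $\varepsilon$ such that
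\begin{align}
e_{k+1}&<e_k &&\text{if } k\in[k_0+T^t_{k_0},k_0+\Upsilon),\ e_k>\varepsilon,\label{eq:dec}\\
e_k&\leq\varepsilon &&\text{if } k\in[k_0+T^c_{k_0},k_0+\Upsilon].\label{eq:bound}
\end{align}
\hfill$\blacksquare$
\end{problem}

In \cite{DFG20} the decrease is asserted up to time $k_0+\min\{T^c_{k_0},\Upsilon\}$ without the proviso $e_k>\varepsilon$, which the proof there takes for granted. In that literal form the assertion is false, as Section~\ref{sec:counter} shows. We have therefore written the proviso into \eqref{eq:dec}.

\section{Dynamic Max-Consensus Protocol}

The ADMC protocol with parameter $\alpha>0$ is the rule
\begin{equation}\label{eq:admc}
x^i_{k+1}=
\begin{cases}
\displaystyle\max_{j\in\mathcal{N}^i_k\cup\{i\}}\{x^j_k-\alpha,\,u^i_k\} & \text{if } i\in R_k,\\
u^i_{k+1} & \text{if } i\in A_k.
\end{cases}
\end{equation}
The first assertion below is \cite[Theorem~1]{DFG20}, with the proviso just discussed. The remaining ones come from the same proof.

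\begin{theorem}[ADMC Protocol: Tracking Error]\label{th:main}
Let an OMAS run \eqref{eq:admc} under Assumptions~\ref{ass:net}--\ref{ass:input}. Let $k_0$ be a change time at which the graph is connected, with diameter $\delta$, and put $M=\bar{x}_{k_0}-\bar{u}_{k_0}$.

If $\alpha>\Pi$ and $\Upsilon\geq\delta$, then \eqref{eq:dec} and \eqref{eq:bound} hold with
\begin{gather}
T^t_{k_0}=\delta,\qquad
T^c_{k_0}=\max\left\{\delta,\left\lceil\frac{M}{\alpha-\Pi}\right\rceil\right\},\label{eq:times}\\
\varepsilon=(\delta+1)\Pi+\alpha\delta.\nonumber
\end{gather}
They still hold if $M$ is replaced by $M-\varepsilon$ in \eqref{eq:times}. Moreover, for every $i\in V_{k_0}$ and $k\in[k_0+\delta,k_0+\Upsilon]$,
\begin{equation}\label{eq:sandwich}
\max\{h_k,-\varepsilon\}\leq x^i_k-\bar{u}_k\leq\max\{h_k,\Pi\},
\end{equation}
where $h_k=\bar{x}_{k_0}-\alpha(k-k_0)-\bar{u}_k$.
\end{theorem}

\begin{IEEEproof}
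See the Appendix.
\end{IEEEproof}

\begin{remark}\label{rem:init}
The history before $k_0$ enters the proof only through the inequality $M\geq-\Pi$, which is needed only at $k=k_0+\delta$. Hence the theorem holds for any states at $k_0$ with $M\geq-\Pi$. For completely arbitrary states it holds with the same $\varepsilon$, and with $\delta+1$ in place of $\delta$ in \eqref{eq:times} and in the range of \eqref{eq:sandwich}.
\end{remark}

\begin{corollary}[ADMC Protocol: Steady State Error]\label{cor:ss}
In the setting of Theorem~\ref{th:main}, suppose that no input changes during $[k_0-1,k_0+\Upsilon]$. Then $e_k\leq\alpha\delta$ whenever
\[
\max\{\delta,\lceil M/\alpha\rceil\}\leq k-k_0\leq\Upsilon .
\]
\end{corollary}

\begin{IEEEproof}
The proof of Theorem~\ref{th:main} uses Assumption~\ref{ass:input} only on that interval, so we may take $\Pi=0$.
\end{IEEEproof}

If the inputs are constant only from $k_0$ on, as in \cite[Corollary~1]{DFG20}, Remark~\ref{rem:init} gives the same bound at most one step later.

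Inequality \eqref{eq:sandwich} also describes how the bound is approached. From time $k_0+\delta$, and as long as $h_k\geq\Pi$, all agents hold the same state and $e_k=h_k$. The sequence $h_k$ is strictly decreasing, so the error falls at every step until it first satisfies $e_k\leq\varepsilon$, and it obeys this bound for the rest of the window. If $\bar{u}_k$ drops by $\Pi$ at every step, then $h_k=M-(\alpha-\Pi)(k-k_0)$. In a long enough window, the first such step is then exactly the one given by \eqref{eq:times} with $M-\varepsilon$ in place of $M$.

\section{Dynamic Min-Consensus Protocol}

To follow $\underline{u}_k=\min_{i\in V_k}u^i_k$, the update of the remaining agents is replaced in \cite{DFG20} by
\begin{equation}\label{eq:admin}
x^i_{k+1}=\min_{j\in\mathcal{N}^i_k\cup\{i\}}\{x^j_k+\alpha,\,u^i_k\}.
\end{equation}

\begin{corollary}[Min-Consensus: Tracking Error]
Under the hypotheses of Theorem~\ref{th:main}, but with the update \eqref{eq:admin}, the error $e_k=\max_i|x^i_k-\underline{u}_k|$ satisfies \eqref{eq:dec} and \eqref{eq:bound}. The bound $\varepsilon$ is unchanged, and the times are given by \eqref{eq:times} with $M=\underline{u}_{k_0}-\min_i x^i_{k_0}$.
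\end{corollary}

\begin{IEEEproof}
The states $-x^i_k$ obey \eqref{eq:admc} with inputs $-u^i_k$.
\end{IEEEproof}

\section{Numerical examples}

\subsection{Network with line topology}

The six-agent line of \cite[Section~VII-A]{DFG20} has $\delta=5$, $\alpha=0.03$ and $\Pi=0.02$, so that $\varepsilon=0.27$. It starts from $\bar{x}_0=2$, and $\bar{u}_k=0.2$ for $k<60$. Thus $M=1.8$, and Theorem~\ref{th:main} applies by Remark~\ref{rem:init}. The convergence time \eqref{eq:times} is $180$, and its sharpened form is $153$. Inequality \eqref{eq:sandwich} gives $e_k=1.8-0.03k$ for $5\leq k\leq51$, so the bound is in fact reached at $k=51$.

\subsection{Increase of the error within its bound}\label{sec:counter}

Let $\alpha=1/2$ and $\Pi=1/4$, and take three mutually adjacent agents with inputs $0,0,3$. After one update their states settle at $5/2,5/2,3$. Let the third agent be absent from some later time $k_0$ on, with no further change of the graph. Then $\delta=1$, $\varepsilon=1$ and $M=5/2$, and \eqref{eq:times} gives $T^t_{k_0}=1$ and $T^c_{k_0}=10$.

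Let both remaining inputs equal $0$ up to time $k_0+5$ and $1/4$ afterwards. Both states fall by $1/2$ per step, reach $0$ at time $k_0+5$, and are still $0$ at time $k_0+6$. Therefore
\[
e_{k_0+5}=0<1/4=e_{k_0+6}.
\]
The error increases at a step lying strictly between the transient and convergence times, so the proviso in \eqref{eq:dec} cannot be dropped.

\section{Conclusions}

On a fixed connected graph, and for $\alpha>\Pi$, the ADMC protocol is ordinary max-consensus with increasing inputs, seen from a moving frame. This yields the tracking theorem of \cite{DFG20}, with its decrease condition made precise, from the single inequality \eqref{eq:sandwich}. Like the original analysis, it gives no guarantee for windows shorter than the diameter.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Count time from the change, so that $k_0=0$. For $0\leq k\leq\Upsilon$ put
\[
y^i_k=x^i_k+\alpha k,\qquad w_k=\bar{u}_k+\alpha k,
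\]
and $\bar{y}_k=\max_i y^i_k$. Then $x^i_k-\bar{u}_k=y^i_k-w_k$ and $h_k=\bar{y}_0-w_k$. The graph is fixed, so for $1\leq k\leq\Upsilon$ rule \eqref{eq:admc} and Assumption~\ref{ass:input} give
\begin{gather}
y^i_k=\max_{j\in\mathcal{N}^i_0\cup\{i\}}\{y^j_{k-1},\,u^i_{k-1}+\alpha k\},\label{eq:copy}\\
0<\alpha-\Pi\leq w_k-w_{k-1}\leq\alpha+\Pi.\label{eq:rise}
\end{gather}

$\bullet$ \emph{Upper bound.} By \eqref{eq:copy}, $y^i_k$ is a copy either of an initial value $y^j_0$ or of a value $u^j_{s-1}+\alpha s$ with $1\leq s\leq k$. The latter is at most $w_s+\Pi$, and $w$ is increasing. Hence
\[
y^i_k\leq\max\{\bar{y}_0,\,w_k+\Pi\}.
\]

$\bullet$ \emph{Lower bound.} Let $k\geq\delta$. Applying \eqref{eq:copy} along a shortest path to $i$, and then waiting at $i$, gives $y^i_k\geq\bar{y}_s$ for $0\leq s\leq k-\delta$. Also $\bar{y}_s\geq w_s-\Pi$, even for $s=0$, because by \eqref{eq:admc} each agent has either $x^j_s=u^j_s$ or $x^j_s\geq u^j_{s-1}\geq u^j_s-\Pi$. Taking $s=0$ and $s=k-\delta$, and using \eqref{eq:rise}, we get
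\[
y^i_k\geq\max\{\bar{y}_0,\,w_{k-\delta}-\Pi\}\geq\max\{\bar{y}_0,\,w_k-\varepsilon\}.
\]

Subtracting $w_k$ from the two bounds proves \eqref{eq:sandwich}. Since $\Pi\leq\varepsilon$, it follows that for $\delta\leq k\leq\Upsilon$
\[
e_k=h_k\ \text{ if } h_k>\varepsilon,\qquad e_k\leq\varepsilon\ \text{ otherwise}.
\]
By \eqref{eq:rise}, $h_k$ falls from $h_0=M$ by at least $\alpha-\Pi$ per step. So if $\delta\leq k<\Upsilon$ and $e_k>\varepsilon$, then $e_{k+1}\leq\max\{h_{k+1},\varepsilon\}<h_k=e_k$, which is \eqref{eq:dec}. Finally, $h_k\leq\varepsilon$ once $k\geq(M-\varepsilon)/(\alpha-\Pi)$, and a fortiori once $k\geq M/(\alpha-\Pi)$. This gives \eqref{eq:bound} for both convergence times.
\end{IEEEproof}

\end{document}
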